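# Recombined Nadaraya-Watson Estimator: Sample Sizes for Fusing Many Conditionally Independent Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantity in $[0,1]$ is observed by $N$ sensors whose outputs are independent given that quantity. Its law and the sensor densities are unknown. We determine how many labeled examples are needed to learn a fuser whose mean square error is within a small $\epsilon$ of the Bayes error. If the outputs lie in $[0,1]$ and the square roots of the densities are Lipschitz in input and output, the answer is $\Theta(N^2\epsilon^{-3/2})$. If instead each sensor has a monotone likelihood ratio, no smoothness is needed. The answer is then $N\epsilon^{-3/2}$ for real outputs and $N/\epsilon$ for Boolean outputs, up to logarithmic factors. The upper bounds rest on a Nadaraya-Watson estimator that recombines the readings of examples with neighboring inputs. Our fusers are computable in polynomial time, except in the case of monotone sensors with real outputs.

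**Subject Terms:** Sensor fusion, minimax sample size, Nadaraya-Watson estimator, monotone likelihood ratio, quantization.

## 1 Introduction

Recording sensors against a known ground truth is often easier than modeling them. Rao [16] therefore learned the fuser from a sample, using the Nadaraya-Watson estimator with Haar kernels. His guarantee requires smoothness, and its sample size is exponential in the number of sensors. He asked for lower bounds, and for other kernels that combine a finite sample guarantee with fast evaluation. We answer both questions for conditionally independent sensors. Independence is a restriction that [16] does not impose.

Let $X\in[0,1]$ have an arbitrary unknown law $\mu$. Given $X=x$, the outputs $Y=(Y^{(1)},\dots,Y^{(N)})$ have the unknown density
$$P_x(y)=\prod_{j=1}^N p_j(y^{(j)}|x).$$
Each factor is a density with respect to a $\sigma$-finite measure on the line. The error $I(f)=E[X-f(Y)]^2$ is minimized by $g(y)=E[X|Y=y]$, and
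$$I(f)-I(g)=\|f-g\|^2:=E[f(Y)-g(Y)]^2.\tag{1.1}$$
For a class of systems, let $n^*(\epsilon)$ be the least number of independent examples $(X_i,Y_i)$ from which some method achieves $E\|\hat f-g\|^2\le\epsilon$ throughout the class.

Independence alone does not help, since a Boolean vector $Y$ can be written into the remote digits of $X$. We study two classes.

(a) *Smooth sensors.* Each $p_j(\cdot|x)$ is a Lebesgue density on $[0,1]$, and $\sqrt{p_j(y|x)}$ is $\kappa$-Lipschitz in each variable, for a fixed $\kappa>0$. Lipschitz densities bounded away from zero are of this kind.

(b) *Monotone sensors.* For each $j$, possibly after reversing the order of its outputs,
$$p_j(y|x)\,p_j(y'|x')\ \ge\ p_j(y'|x)\,p_j(y|x')\qquad(x\le x',\ y\le y').\tag{1.2}$$
The densities may jump or vanish, and the directions need not be known. For a Boolean sensor, (1.2) says that the probability of firing is monotone in $x$.

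**Theorem 1.1** *Let the $N\ge1$ sensors be independent given $X$, and let $0<\epsilon\le\epsilon_0$.*

*(a) For smooth sensors, $\ cN^2\epsilon^{-3/2}\le n^*(\epsilon)\le CN^2\epsilon^{-3/2}$.*

*(b) For monotone sensors with outputs in $\{1,\dots,k\}$, $k\ge2$, or with real outputs ($k=\infty$),*
$$c\,\frac N\epsilon\min\{k,\epsilon^{-1/2}\}\ \le\ n^*(\epsilon)\ \le\ C\,\frac N\epsilon\min\{k,\epsilon^{-1/2}\}\,\log^8\frac N\epsilon .$$
*The positive constants $c,C,\epsilon_0$ depend only on $\kappa$ in (a), and are absolute in (b).*

Thus the exponent of $\epsilon$ is that of a single sensor, whatever $N$ is. Up to logarithms, $N$ Boolean sensors with arbitrary monotone response curves cost no more than a linear regression on $N$ variables. A further factor $O(\log(1/\delta))$ gives the criterion $P[I(\hat f)-I(g)>\epsilon]<\delta$ used in [16] (see Section 6).

Several neighboring formulations have been studied. With known densities, fusion is a Bayes computation (Chair and Varshney [2], Thakur [18]). With unknown densities and two-valued $X$, finite sample results include Ng and Jordan [14], Berend and Kontorovich [1], and Lin and Chen [13]. In that case the log-odds are additive over the sensors, a structure that is lost for real $X$. Frank et al. [5] studied the plug-in rule for real $X$ experimentally.

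The closest guarantees we know for real $X$ come from density estimation on trees and other sparse graphs [7, 19], which gives the two-dimensional rate here. A plug-in analysis estimates each bivariate function $p_j$ to squared error $\epsilon/N$. For Lipschitz functions this takes order $(N/\epsilon)^2$ examples, more than Theorem 1.1(a) requires. Model (b) is classical in psychometrics (Holland and Rosenbaum [9]), where consistency is known for smooth response curves (Douglas [4]). Using only the monotonicity of $g$ gives the much slower rate $n^{-1/N}$, up to logarithms (Han et al. [8]).

Our estimator combines two known devices. One is slicing the sample into groups of fixed size, as in sliced inverse regression (Hsing and Carroll [10]). The other is the unbiased product of empirical marginals (Kuntz et al. [12]). The groups stay so small that no conditional density is estimated consistently, but their errors average out in the fuser.

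Section 2 collects the tools, and Section 3 treats the estimator and smooth sensors. Section 4 treats monotone sensors, and Section 5 proves the lower bounds. Section 6 discusses computation and examples.

## 2 Preliminaries

Throughout, $n\ge3$ and $\ell=\log n$. For nonnegative integrable functions let $H(a,b)=\|\sqrt a-\sqrt b\|_2$. The function $H^2$ is homogeneous and jointly subadditive, hence jointly convex, and it does not increase under quantization. For probability densities, $\|a-b\|_1\le2H(a,b)$, and $H^2$ of two products is at most the sum over the factors. Put
$$\Delta^2(x,x')=\sum_j H^2\big(p_j(\cdot|x),p_j(\cdot|x')\big)\ \ge\ H^2(P_x,P_{x'}).$$
Ratios $0/0$ in fusers are read as $0$.

**Lemma 2.1** *For nonnegative numbers $a_0,a_1,b_0,b_1$,*
$$(a_0+a_1)\Big(\frac{a_1}{a_0+a_1}-\frac{b_1}{b_0+b_1}\Big)^2\le\sum_{t=0,1}(\sqrt{a_t}-\sqrt{b_t})^2 .$$

**Proof:** We may assume that $(\sqrt{a_0},\sqrt{a_1})$ and $(\sqrt{b_0},\sqrt{b_1})$ are nonzero, with polar angles $\phi$ and $\theta$. The ratios differ by $|\sin^2\phi-\sin^2\theta|\le|\sin(\phi-\theta)|$. The distance from the first vector to the line spanned by the second is $\sqrt{a_0+a_1}\,|\sin(\phi-\theta)|$. □

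**Lemma 2.2** *Let $S=\sum_iZ_i$, with $Z_i$ independent, bounded and nonnegative. Then $E(\sqrt S-\sqrt{ES})^2$ is at most $2E\max_iZ_i$. It is also at most $\max_iEZ_i^2/EZ_i$, where null terms are omitted.*

**Proof:** The quantity equals $2\sqrt{ES}(\sqrt{ES}-E\sqrt S)\le2\operatorname{Var}\sqrt S$. By the Efron-Stein inequality,
$$\operatorname{Var}\sqrt S\le\sum_iE(\sqrt S-\sqrt{S-Z_i})^2\le E\sum_iZ_i^2/S\le E\max_iZ_i.$$
The quantity is also at most $\operatorname{Var}S/ES\le\sum_i EZ_i^2/\sum_i EZ_i$. □

The next lemma is the Rademacher-Menshov argument.

**Lemma 2.3** *Let $v_1\le\dots\le v_M\le v_1+V$, and let densities $R_i$ satisfy $H^2(R_i,R_l)\le|v_i-v_l|$. Then*
$$\big\|\max_i|\sqrt{R_i}-\sqrt{R_1}|\big\|_2\le\lceil\log_2M\rceil\sqrt V.$$

**Proof:** By the binary expansion of $i-1$, the difference $\sqrt{R_i}-\sqrt{R_1}$ is a sum of increments over dyadic index intervals, at most one of each length. The squared norms of all increments of one length sum to at most $V$. □

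We use two standard results.

**(F1)** [3, Section 12.7] Suppose a set is chosen from a family of VC dimension at most $r\ge1$, and contains none of $n$ independent examples. Then its expected probability is at most $Cr\ell/n$.

**(F2)** [6, Theorem 7.1] Suppose labels and $M$ fixed candidates $f_i$ take values in $[0,1]$, and $f^*$ is the regression function. The least squares choice $\hat f$ on $n$ fresh examples satisfies $E\|\hat f-f^*\|^2\le2\min_i\|f_i-f^*\|^2+C(1+\log M)/n$.

## 3 Recombined Nadaraya-Watson Estimator

Suppose that sensor $j$ has $k_j$ possible outputs, and let $d=\sum_jk_j\le n$. After discarding at most half of the sample, we may assume that $d$ divides $n$. Sort the examples by $X_i$, breaking ties by index, and cut them into consecutive *blocks* of size $d$. Let $b(i)$ be the block containing example $i$. Define
$$\hat q_b(y)=\prod_{j=1}^N\Big(\frac1d\sum_{i\in b}1\{Y_i^{(j)}=y^{(j)}\}\Big),\qquad
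\hat f(y)=\frac{\sum_iX_i\,\hat q_{b(i)}(y)}{\sum_i\hat q_{b(i)}(y)}.\tag{3.1}$$
Blocks of size one would give the estimator of [16]. In (3.1), each block contributes all $d^N$ vectors obtained by taking each sensor's reading from any of its members.

For a weight $w:[0,1]\to[0,1]$, put
$$A_w=\int w(x)P_x\,\mu(dx),\qquad\hat A_w=\frac1n\sum_iw(X_i)\,\hat q_{b(i)}.$$

**Theorem 3.1** *Let $w$ vanish outside an interval $W$, and let $v$ be nondecreasing on $W$ with total increase at most $V$.*

*(i) If $\Delta(x,x')\le|v(x)-v(x')|$ on $W$, then $EH^2(\hat A_w,A_w)\le C(1+V)d/n$.*

*(ii) If $\Delta^2(x,x')\le|v(x)-v(x')|$ on $W$, then $EH^2(\hat A_w,A_w)\le C(1+V)d\ell^2/n$.*

**Proof:** Call a block *inner* if all its inputs lie in $W$. Let $\bar p_{bj}=d^{-1}\sum_{i\in b}p_j(\cdot|X_i)$ and $q_b=\prod_j\bar p_{bj}$. Put $G=1+4V$ in case (i), and $G=(1+\lceil\log_2n\rceil\sqrt V)^2$ in case (ii). We first bound two sums of Shtarkov's type [17]:
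$$\sum_y\max_{i:X_i\in W}P_{X_i}(y)\le G,\qquad\sum_y\max_{b\text{ inner}}q_b(y)\le G.\tag{3.2}$$
Write $X_{b,l}$ for the $l$-th input of block $b$. By convexity,
$$H^2(q_b,q_{b'})\le\frac1d\sum_l\Delta^2(X_{b,l},X_{b',l}).$$
In case (i), the Hellinger distances between consecutive members of either sorted sequence in (3.2) sum to at most $2V$. A maximum is at most the first term plus the absolute consecutive differences, so (3.2) follows. In case (ii), apply Lemma 2.3, using the block averages of $v(X_i)$ for the second sequence.

Let $A'=n^{-1}\sum_iw(X_i)P_{X_i}$, whose mean is $A_w$. The first bound of Lemma 2.2, summed over $y$, gives $EH^2(A',A_w)\le2G/n$.

At most two blocks meet $W$ without being inner. By subadditivity they add at most $4d/n$ to $H^2(\hat A_w,A')$. From now on we keep only inner blocks in both sums.

Let $A''=n^{-1}\sum_iw(X_i)q_{b(i)}$. Convexity and $H^2\le2$ show, in both cases, that $H^2(P_{X_i},q_{b(i)})$ is at most twice the increase of $v$ across the block. Hence $H^2(A',A'')\le2Vd/n$.

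Finally, condition on all inputs. The readings are then independent over both examples and sensors. So the $\hat q_b$ are independent, $E\hat q_b=q_b$, and
$$E\hat q_b(y)^2\le q_b(y)\,q_b^+(y),\qquad q_b^+(y)=\prod_j\big(\bar p_{bj}(y^{(j)})+1/d\big).$$
Each block has weight at most $d/n$. The second bound of Lemma 2.2 therefore bounds the conditional mean of $H^2(\hat A_w,A'')$ by $(d/n)\sum_y\max_bq_b^+(y)$.

Now $q_b^+(y)=\sum_{y'}B(y,y')q_b(y')$, where
$$B(y,y')=\prod_j\big(1\{y^{(j)}=y'^{(j)}\}+1/d\big),\qquad\sum_yB(y,y')=\prod_j(1+k_j/d)\le e.$$
Thus $\sum_y\max_bq_b^+(y)\le eG$ by (3.2). The triangle inequality completes the proof. □

**Corollary 3.1** *For smooth sensors, replace each reading by its dyadic cell of length $2^{-m}$, where $N2^m\le n$. Then (3.1) satisfies*
$$E\|\hat f-g\|^2\le C\big(N4^{-m}+N^{3/2}2^m/n\big).$$

**Proof:** Averaging $p_j(\cdot|x)$ over cells changes it by at most $\kappa^24^{-m}$ in $H^2$. It therefore changes $A_w$ by at most $N\kappa^24^{-m}$. The quantized system satisfies Theorem 3.1(i) on $[0,1]$, with $v(x)=\kappa\sqrt N\,x$ and $d=N2^m$. Apply this to $w(x)=x$ and $w(x)=1-x$, view the estimates as step densities, and integrate Lemma 2.1. □

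Taking $2^m$ of order $\sqrt{N/\epsilon}$ proves the upper bound of Theorem 1.1(a).

## 4 Monotone Sensors

We orient all sensors so that (1.2) holds; the fusers will not use this orientation. Quantizing into intervals preserves (1.2). Let
$$D(x,x')=-\log\int\sqrt{P_xP_{x'}}\ \in[0,\infty].$$
This quantity is additive over the sensors, and $\Delta^2\le2D$. For finite alphabets, a *halfspace* is a set $\{y:\sum_j\theta_j(y^{(j)})>0\}$ with real functions $\theta_j$. Halfspaces have VC dimension at most $d$, and their complements are halfspaces. The following facts are standard consequences of total positivity [11].

**Lemma 4.1** *Let the sensors be monotone.*

*(i) If $x\le x'\le x''$, then $D(x,x'')\ge D(x,x')+D(x',x'')$.*

*(ii) If the alphabets are finite and $x<x'$, there is a halfspace $U$ with $P_t(U)\le e^{-D(x,x')}$ for $t\le x$, and $P_t(U^c)\le e^{-D(x,x')}$ for $t\ge x'$.*

**Proof:** (i) Let $a,b,c$ be the square roots of one sensor's densities at the three inputs. Then
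$$\langle a,b\rangle\langle b,c\rangle-\langle a,c\rangle\langle b,b\rangle=\iint_{y<y'}[a(y)b(y')-a(y')b(y)]\,[b(y)c(y')-b(y')c(y)]\ge0 .$$
Use $\langle b,b\rangle=1$, take logarithms, and sum over the sensors.

(ii) The ratio $r_j=p_j(\cdot|x')/p_j(\cdot|x)\in[0,\infty]$ is nondecreasing where it is defined. Extend it monotonically to the other symbols. Let $U=\{\prod_jr_j>1\}$, with $0\cdot\infty=0$. Then
$$P_x(U)+P_{x'}(U^c)=\sum_y\min(P_x,P_{x'})\le e^{-D(x,x')}.$$
The set $U$ is increasing, and (1.2) makes each output stochastically increasing in the input. Hence $P_t(U)$ is nondecreasing in $t$. To write $U$ as a halfspace, take $\theta_j=\log r_j$, replacing $+\infty$ by a large $M$ and $-\infty$ by $-M^2$. □

Fix $s\in[0,1]$, and let $T=1\{X>s\}$ and $g_s=E[T|Y]$. Since $g=\int_0^1g_s\,ds$, any estimates $\hat g_s$ give a fuser with
$$\hat f=\int_0^1\hat g_s\,ds,\qquad\|\hat f-g\|^2\le\int_0^1\|\hat g_s-g_s\|^2\,ds.\tag{4.1}$$
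By Lemma 4.1(i), the set $W=\{x:D(x,s)\le16\ell\}$ is an interval. Put $v(x)=4\operatorname{sign}(x-s)D(x,s)$. Then
$$\Delta^2(x,x')\le|v(x)-v(x')|\ \text{ on }W,\qquad V\le128\ell.\tag{4.2}$$
For points on one side of $s$ this follows from Lemma 4.1(i). For opposite sides it follows from the triangle inequality for $\Delta$.

Choose $x_+$ above $W$ so that the points above $W$ and strictly below $x_+$ have $\mu$-mass at most $1/n$. Choose $x_-$ below $W$ likewise. If there is no point on one side, take $x_\pm=\pm\infty$ and use the empty set as the separating halfspace on that side. For $t_-\le s<t_+$ and sets $U_\pm$, define the event
$$\mathcal E=\{X\le s,\,Y\in U_+\}\cup\{X\ge t_+,\,Y\notin U_+\}\cup\{X>s,\,Y\in U_-\}\cup\{X\le t_-,\,Y\notin U_-\}.\tag{4.3}$$

**Theorem 4.1** *For monotone sensors with finite alphabets of total size $d$, there are estimates based on $2n$ examples with $E\|\hat g_s-g_s\|^2\le Cd\ell^3/n$ for every $s$. The fuser (4.1) obeys the same bound and is computable in polynomial time.*

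**Proof:** We may assume $d\le n$. Using the first $n$ examples, let $t_+$ be the smallest element of $\{X_i:X_i>s\}\cup\{\infty\}$ for which some halfspace $U_+$ contains all $Y_i$ with $X_i\ge t_+$ and none with $X_i\le s$. Likewise, let $t_-$ be the largest element of $\{X_i:X_i\le s\}\cup\{-\infty\}$ for which some halfspace $U_-$ contains all $Y_i$ with $X_i\le t_-$ and none with $X_i>s$.

Put $w_0=1_{(t_-,s]}$ and $w_1=1_{(s,t_+)}$, and compute $\hat A_{w_0},\hat A_{w_1}$ from the other $n$ examples. Let $\hat g_s$ equal $1$ on $U_+$, equal $0$ on $U_-\setminus U_+$, and equal $\hat A_{w_1}/(\hat A_{w_0}+\hat A_{w_1})$ elsewhere.

On the first two regions use $(1-g_s)^2\le1-g_s$ and $g_s^2\le g_s$. On the third, use Lemma 2.1 and split off the inputs outside $(t_-,t_+)$ by subadditivity. This gives
$$\|\hat g_s-g_s\|^2\le P(\mathcal E)+H^2(\hat A_{w_0},A_{w_0})+H^2(\hat A_{w_1},A_{w_1}).$$
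The events (4.3) form a family of VC dimension $O(d)$, and the chosen one contains none of the first $n$ examples. By (F1), $EP(\mathcal E)\le Cd\ell/n$.

Apply Lemma 4.1(ii) to $s$ and $x_+$. With probability at least $1-n^{-15}$, its halfspace separates the examples with $X_i\ge x_+$ from those with $X_i\le s$. In that case $t_+\le t^*:=\min\{X_i:X_i\ge x_+\}$. By exchangeability, $E\mu([x_+,t^*))\le1/(n+1)$. Arguing likewise below $s$, we obtain
$$E\mu\big((t_-,t_+)\setminus W\big)\le C/n.$$
So the parts of $w_0,w_1$ outside $W$ add at most $C/n$ to the expected Hellinger terms. The parts inside $W$ contribute at most $Cd\ell^3/n$, by (4.2) and Theorem 3.1(ii).

The halfspaces are found by linear programming, and $\hat g_s$ changes only when $s$ crosses a sample input. □

For real outputs we need to quantize. The next lemma shows that the number of levels per sensor need grow only polylogarithmically with $N$, even for discontinuous densities.

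**Lemma 4.2** *Let the sensors be monotone, $N\le n$, and $r\ge1$. For each $s$, every sensor's range can be cut into at most $Cr\ell$ intervals so that the vector $\bar Y$ of interval indices satisfies*
$$\|E[T|\bar Y]-g_s\|^2\le C(\ell^7/r^2+1/n).$$

**Proof:** For a finite measure $\lambda$ and a function $Z$ of $Y$, put
$$e_\lambda(Z)=\inf_{0\le f\le1}\int E[(T-f(Z))^2|X=x]\,\lambda(dx).$$
We must bound $e_\mu(\bar Y)-e_\mu(Y)$. Adding cut points never increases $e_\lambda(\bar Y)$, so the cuts made in Steps 1 and 3 can be combined.

*Step 1: Inputs outside $W$.* We first make cuts that preserve a fixed fraction of $D(s,x_+)$, by dyadic quantization of the likelihood ratio (compare [15]).

For one sensor, let $p,p'$ be its densities at $s,x_+$. The function $u=(p'-p)/(p'+p)$ is nondecreasing. With expectations under $(p+p')/2$, the affinity $\int\sqrt{pp'}$ is $\rho=E\sqrt{1-u^2}$. Cut according to the sign of $u$ and the dyadic range of $|u|$, down to $1/n$. This makes $O(\ell)$ intervals.

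Quantization replaces $u$ by its cell average $\bar u$, where $\bar u^2\ge u^2/4-n^{-2}$ and $E|\bar u|=E|u|$. The new affinity $\bar\rho$ satisfies
$$1-\bar\rho\ge\tfrac12E\bar u^2\ge\tfrac18(1-\rho)-n^{-2},\qquad\bar\rho\le\sqrt{2E(1-|u|)}\le\sqrt{2\rho}.$$
Use the first inequality when $\rho\ge1/4$, and the second otherwise. In both cases $-\log\bar\rho\ge-\frac1{16}\log\rho-n^{-2}$. Summing over the sensors, the quantized system has $D(s,x_+)\ge\ell-1$. Make the corresponding cuts for $x_-$.

Lemma 4.1(ii) now gives sets $U_\pm$, determined by $\bar Y$, for which (4.3) with $t_\pm=x_\pm$ has probability at most $C/n$. Reset any predictor to $1$ on $U_+$ and to $0$ on $U_-\setminus U_+$. Off $\mathcal E$ its error does not increase, and it vanishes when $X\ge x_+$ or $X\le x_-$. Hence
$$e_\mu(\bar Y)\le e_{\mu|W}(\bar Y)+C/n,$$
where $\mu|W$ is the unnormalized restriction. Also $e_{\mu|W}(Y)\le e_\mu(Y)$.

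Group the points of $W$ by the values of $T$ and $\lfloor n^2v\rfloor$. Move the mass of each group to one of its points, and call the result $\lambda$. It has $O(n^2\ell)$ atoms. By (4.2), this changes every $e(Z)$ by at most $2/n$. It remains to bound $e_\lambda(\bar Y)-e_\lambda(Y)$.

*Step 2: A family of input intervals.* Group the atoms by the values of $T$ and $\lfloor4v\rfloor$. This gives $O(\ell)$ *segments*, within each of which $\Delta\le1/2$. Split each segment repeatedly into two runs of nearly equal cardinality. We obtain binary trees of depth $O(\ell)$ whose leaves are the atoms.

Put $c_J=1$ for a root $J$. For any other node put $c_J=C\ell\sqrt{V_J}$, where $V_J$ is the increase of $v$ across its parent. Cauchy-Schwarz at each depth gives
$$\Sigma:=\sum_Jc_J\sqrt{\lambda(J)}\le C\ell^{5/2}.$$

Let $Z$ consist of some of the sensors, raw or quantized, and let $R_x$ be its density given $x$. Put $R_J=\min_{x\in J}R_x$. Let $\delta_J=R_J-R_{\mathrm{parent}(J)}\ge0$, with $\delta_J=R_J$ at a root. Then
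$$R_x=\sum_{J\ni x}\delta_J,\qquad\big\|\delta_J/\sqrt{R_J}\big\|_2\le c_J,\tag{4.4}$$
with $0/0=0$. The bound is clear at a root. Elsewhere, $\delta_J/\sqrt{R_J}$ is at most twice the oscillation of $\sqrt{R_x}$ over the parent, and Lemma 2.3 applies.

*Step 3: A monotone score for each sensor.* Let $h_j$ be the Hellinger diameter of the densities of sensor $j$ over the atoms. By Lemma 4.1(i) for this sensor alone, their distance from $p_j(\cdot|s)$ is largest at the first or last atom. Hence $\sum_jh_j^2\le C\ell$.

Fix $j$, and write $p_x=p_j(\cdot|x)$ and $h=h_j$. Let $F$ be the set of the $O(\ell)$ endpoints of segments, and let $\nu=\max_{x\in F}p_x$. Let $p_J$ be the $\lambda$-average of $p_x$ over $J$. On $\{\nu>0\}$ put $u_J=\sqrt{p_J/\nu}$.

First, $u_J\le1+h$. To see this, let $p_-,p_+$ be the densities at the ends of the segment containing $J$. Apply (1.2) with $p_-$ when $y'\ge y$, and with $p_+$ when $y'<y$. This gives
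$$p_J(y)\min(p_-,p_+)(y')\le\nu(y)\,p_J(y').$$
Integrate over $y'$, using $\int\min(p_-,p_+)\ge1-\min(h,1/2)$. We get $p_J\le(1+h)^2\nu$ everywhere. In particular, $\{\nu=0\}$ carries no mass.

Second, $u_J$ is unimodal. The point of $F$ that attains $\nu(y)$ lies weakly below all of $J$, or weakly above all of $J$. In the first case (1.2) gives $u_J(y)\ge u_J(y')$ for all $y'<y$. In the second case it gives this for all $y'>y$.

Thus $1+h-u_J$ is nonnegative, and is first nonincreasing and then nondecreasing. Reversing its sign on the first part gives a nondecreasing function $\psi_J$ with
$$|u_J(y)-u_J(y')|\le|\psi_J(y)-\psi_J(y')|,\qquad|\psi_J|\le3.$$
Since $\int\nu\le|F|$ and $H^2(p_J,\nu)\le\sum_{x\in F}H^2(p_J,p_x)\le|F|h^2$, we also have $\|\psi_J\|_{L^2(\nu)}\le2h\sqrt{|F|}$.

Define the nondecreasing score $\Psi=\sum_Jc_J\sqrt{\lambda(J)}\,\psi_J$. It satisfies $|\Psi|\le3\Sigma$ and $\int\Psi^2\nu\le4\Sigma^2|F|h^2$. Let one cell be $\{|\Psi|\le\Sigma/n^2\}$. Cut the rest by the sign of $\Psi$ and a geometric grid of ratio $1+1/r$ for $|\Psi|$. This gives $O(r\ell)$ intervals. For $y,y^*$ in the same cell,
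$$|\Psi(y)-\Psi(y^*)|\le|\Psi(y)|/r+2\Sigma/n^2.\tag{4.5}$$

*Step 4: The loss.* Quantize the sensors one at a time. When sensor $j$ is treated, let $Z$ consist of the others in their current form. By (4.4), the joint density of $(T,Y^{(j)},Z)$ under $\lambda$ at $(t,y,z)$ is $\nu(y)a_t(y,z)$, where
$$a_t(y,z)=\sum_{J:\,T=t\text{ on }J}\delta_J(z)\,\lambda(J)\,u_J(y)^2.$$
Moreover, $a_t(y,z)\ge R_J(z)\lambda(J)u_J(y)^2$ for every $J$ in this sum. Write $\sqrt a-\sqrt{a'}=(a-a')/(\sqrt a+\sqrt{a'})$, and bound the denominator separately for each term. This gives
$$\big|\sqrt{a_t(y,z)}-\sqrt{a_t(y^*,z)}\big|\le\sum_J\frac{\delta_J(z)}{\sqrt{R_J(z)}}\sqrt{\lambda(J)}\;|u_J(y)-u_J(y^*)|.$$
By (4.4), and because all $\psi_J$ are nondecreasing, the $L^2(dz)$ norm of the right side is at most $|\Psi(y)-\Psi(y^*)|$.

Let $y^*$ be a fixed representative, with $\nu(y^*)>0$, of the cell containing $y$. The predictor $a_1/(a_0+a_1)$, evaluated at $(y^*,z)$, uses only the quantized reading and $Z$. By Lemma 2.1 and (4.5), quantizing sensor $j$ increases $e_\lambda$ by at most
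$$2\int|\Psi(y)-\Psi(y^*)|^2\,\nu(y)\ \le\ C\Sigma^2|F|\,(h_j^2/r^2+n^{-4}).$$
Since $\Sigma^2|F|\le C\ell^6$ and $\sum_jh_j^2\le C\ell$, summing over $j$ proves the lemma. □

**Theorem 4.2** *For monotone sensors with real outputs, there is a fuser based on $4n$ examples with $E\|\hat f-g\|^2\le C\ell^5(N/n)^{2/3}$.*

**Proof:** We may assume $N\le n$. Fix $s$, and let $M=\lceil Cr\ell\rceil$ bound the number of intervals in Lemma 4.2.

A *candidate quantizer* selects, for each sensor, at most $2M$ of its first $n$ readings. Its cells are these points and the open gaps that they determine. There are at most $(n+1)^{2MN}$ candidates. For each of them, compute the estimate of Theorem 4.1 from the next $2n$ examples. Choose among these estimates by least squares on the last $n$ examples, with labels $T$.

Consider the candidate that selects the smallest and largest reading in each interval of Lemma 4.2. It determines the interval of a new reading unless that reading is a strict new minimum or maximum of its interval. By exchangeability, this happens for some sensor with probability at most $2MN/(n+1)$. So the expected quantization loss of this candidate exceeds that of Lemma 4.2 by at most this amount.

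Theorem 4.1, with $d\le N(4M+1)$, and (F2) now give
$$E\|\hat g_s-g_s\|^2\le C\big(\ell^7/r^2+Nr\ell^4/n\big).$$
Take $r=\ell(n/N)^{1/3}$ and use (4.1). □

Theorems 4.1 and 4.2 give the upper bound of Theorem 1.1(b).

## 5 Lower Bounds

One construction, a variant of Assouad's method, serves both classes. Let $X$ be uniform on the points
$$x_{tl}=\frac{3t}4+\frac l{4K},\qquad t\in\{0,1\},\quad l=1,\dots,K.$$
At most half of the sensors are *locators*. Their joint output $Z$ has a fixed law that depends only on $l$. Let $\omega_l(z)$ be the posterior probability of $l$ given $Z=z$.

Every other sensor $j$ is uniform on $[0,1]$ at $x_{0l}$. At $x_{1l}$ it has density $1+\zeta_{jl}$, where
$$\zeta_{jl}=\chi+a\sum_{i=1}^r\sigma_{jli}\,\phi_i,\qquad\sigma_{jli}\in\{-1,1\}.$$
Here $a>0$, and $\chi$ and the $\phi_i$ are fixed functions with integral zero. Each $\phi_i$ is supported on the $i$-th of $r$ equal cells, with $|\phi_i|\le1$ and $\int\phi_i^2\ge1/(2r)$.

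**Lemma 5.1** *Let $\tau=1/300$. Suppose that $|\zeta_{jl}|\le\tau/\sqrt N$ for all signs, that $E\sum_l\omega_l^2\ge1/4$, and that $n\le Kr/(4a^2)$. Then every method has $E\|\hat f-g\|^2\ge c_1Na^2$ for some $\sigma$, where $c_1>0$ is absolute.*

**Proof:** Let $Q$ be the law of $Y$ given $t=0$. It does not depend on $\sigma$, and $\|\cdot\|^2\ge\frac12\|\cdot\|_Q^2$. Put $L_l=\prod_j(1+\zeta_{jl}(y^{(j)}))$. The Bayes fuser is
$$g_\sigma=\frac1\Lambda\sum_l\omega_l(x_{0l}+x_{1l}L_l),\qquad\Lambda=1+\sum_l\omega_lL_l\ge1.$$
Let $\bar x=\frac12\sum_l\omega_l(x_{0l}+x_{1l})\le5/8$. Both $|g_\sigma-\bar x|$ and $|\Lambda-2|$ are at most $\sum_l\omega_l|L_l-1|$.

Fix an index $\alpha=(j,l,i)$, and let subscripts $\pm$ indicate the value of $\sigma_\alpha$. Let $L'$ be $L_l$ without its $j$-th factor. Direct subtraction gives
$$\partial_\alpha g:=\tfrac12(g_+-g_-)=a\,\phi_i(y^{(j)})\,\omega_l\,\Gamma,\qquad\Gamma=\frac{L'(x_{1l}-g_-)}{\Lambda_+}.$$
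We have $(x_{1l}-\bar x)/2\ge1/16$ and
$$\big|\Gamma-(x_{1l}-\bar x)/2\big|\le|L'-1|+|g_--\bar x|+|\Lambda_+-2|.$$
Under $Q$, conditionally on $Z$ and $Y^{(j)}$, each product $L$ above has $E|L-1|\le\sqrt{e^{\tau^2}-1}+\tau\le3\tau$. Hence, for every $\sigma$,
$$E_Q[\Gamma\,|\,Z,Y^{(j)}]\ge\tfrac1{16}-9\tau\ge\tfrac1{32}.\tag{5.1}$$

Give $\sigma$ the uniform prior. Each factor of the sample likelihood involves at most one sign, so the signs remain independent given the sample $\mathcal D$. Bessel's inequality for the centered signs gives
$$E\big[\|\hat f-g_\sigma\|_Q^2\,\big|\,\mathcal D\big]\ge\int\operatorname{Var}(g_\sigma|\mathcal D)\,dQ\ge\sum_\alpha\operatorname{Var}(\sigma_\alpha|\mathcal D)\,\big\|E[\partial_\alpha g|\mathcal D]\big\|_Q^2 .$$
By (5.1) and Jensen's inequality, the last squared norm is at least $a^2E\omega_l^2/(2\cdot32^2r)$.

Flipping one sign changes the law of an example by at most $a^2/(Kr)$ in $H^2$. It therefore changes the law of the sample by at most $1/2$ in total variation, and so $E\operatorname{Var}(\sigma_\alpha|\mathcal D)\ge1/2$. Summing over $\alpha$ proves the lemma. □

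**Proof of the lower bounds in Theorem 1.1:** Choose $a$ so that $c_1Na^2=2\epsilon$.

*Smooth sensors.* Put $c_0=\min(\kappa,1)/10$. Use $N_0=\lfloor N/2\rfloor$ locators with density $1+c_0(l/K)(2y-1)$, where $K=\max\{1,\lfloor c_0\sqrt{N_0}/9\rfloor\}$. Their mean is $1/2+c_0l/(6K)$. When $K>1$, Chebyshev's inequality shows that rounding their average recovers $l$ with probability at least $1/2$. In all cases, therefore, $E\sum_l\omega_l^2\ge(E\max_l\omega_l)^2\ge1/4$.

Take $\chi=0$ and $r=\lfloor c_0/a\rfloor$, and let $\phi_i(y)=\sin(2\pi ry)$ on the $i$-th cell. Interpolate all densities linearly in $x$, keeping them constant below $x_{01}$. For small $\epsilon_0$ they are at least $1/2$, and their slopes are at most $\max(2\pi c_0,8aK)\le\kappa$. So the sensors are smooth, and also $a\le\tau/\sqrt N$. Lemma 5.1 gives
$$n^*(\epsilon)>\frac{Kr}{4a^2}\ge c\sqrt N\,(N/\epsilon)^{3/2}.$$

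*Monotone sensors.* Take $K=1$ and no locators. Let $\phi_i$ equal $-1$ and $+1$ on the two halves of its cell. Let $\chi=a(2u-2r-1)$ on the $u$-th of the $2r$ half-cells. Then $\zeta_{j1}$ is nondecreasing and $|\zeta_{j1}|\le2ra$.

Use the uniform density for $x\le1/2$ and $1+\zeta_{j1}$ for $x>1/2$. This system satisfies (1.2). The half-cell index is sufficient, so the system is equivalent to one with $2r$ symbols per sensor. For $r=\lfloor\min(k/2,\,c\epsilon^{-1/2})\rfloor$ we have $2ra\le\tau/\sqrt N$. Lemma 5.1 gives $n^*(\epsilon)\ge cNr/\epsilon$. □

## 6 Implementation

The estimator (3.1) needs $O(nN+n\log n)$ arithmetic operations for sorting and counting. It stores $d$ counts and one input sum per block, so $O(n)$ numbers replace the $nN$ readings. One evaluation takes $O(Nn/d)$ operations. At the sample size of Theorem 1.1(a), this is $O(N^{3/2}/\epsilon)$.

| conditionally independent sensors | optimal sample size | computation of our fuser |
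|---|---|---|
| smooth | $N^2\epsilon^{-3/2}$, up to constants | sorting and counting |
| monotone, $2\le k\le\epsilon^{-1/2}$ outputs | $Nk/\epsilon$, up to logarithms | counting and linear programming |
| monotone, real outputs | $N\epsilon^{-3/2}$, up to logarithms | exhaustive search over quantizers |

Table 1: Sample sizes and computation.

To obtain confidence $1-\delta$, train $r>32\log(1/\delta)$ fusers on disjoint samples, each with expected excess error at most $\epsilon/32$. Output their pointwise median. By the Markov and Hoeffding inequalities, at least $3r/4$ of them have excess error at most $\epsilon/4$, except with probability at most $e^{-r/32}<\delta$. At every $y$, at least $r/4$ of these are at least as far from $g(y)$ as the median is. So the median has excess error at most $\epsilon$.

The following examples are analytical; we report no experiments.

**Example 1:** *Threshold detectors.* Let $Y^{(j)}=1\{X>\xi_j\}$, where the thresholds $\xi_j$ and $X$ are independent and have arbitrary unknown laws. Theorem 4.1 gives excess error $O(N\log^3n/n)$, although $N$ entire distribution functions are unknown. □

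**Example 2:** *Multiplicative noise.* Let $X>0$ and $Y^{(j)}=X\xi_j$, with independent $\xi_j$ uniform on unknown intervals of nonnegative numbers. This is the type of noise simulated in [16]. The densities are discontinuous and their supports move with $X$, but they satisfy (1.2). Theorem 4.2 applies, even if each reading also passes through an unknown monotone distortion. □

## 7 Conclusions

For conditionally independent sensors, we determined the sample size of fusion jointly in the number of sensors and the accuracy. The bounds match up to constants for smooth sensors, and up to logarithmic factors for monotone sensors. Monotonicity removes the need for smoothness and lowers the dependence on $N$ from quadratic to nearly linear.

Three questions remain open. The first is whether the logarithmic factors are necessary. The second is whether the quantizers of Lemma 4.2 can be learned in polynomial time. The third is how much dependence among the sensors these sample sizes can tolerate.

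## References

[1] D. Berend and A. Kontorovich. A finite sample analysis of the naive Bayes classifier. *Journal of Machine Learning Research*, 16, 2015.

[2] Z. Chair and P. K. Varshney. Optimal data fusion in multiple sensor detection systems. *IEEE Trans. Aerospace and Electronic Systems*, 22, 1986.

[3] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[4] J. Douglas. Joint consistency of nonparametric item characteristic curve and ability estimation. *Psychometrika*, 62, 1997.

[5] E. Frank, L. Trigg, G. Holmes, and I. H. Witten. Naive Bayes for regression. *Machine Learning*, 41, 2000.

[6] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[7] L. Györfi, A. Kontorovich, and R. Weiss. Tree density estimation. *IEEE Trans. Information Theory*, 69, 2023.

[8] Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth. Isotonic regression in general dimensions. *Annals of Statistics*, 47, 2019.

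[9] P. W. Holland and P. R. Rosenbaum. Conditional association and unidimensionality in monotone latent variable models. *Annals of Statistics*, 14, 1986.

[10] T. Hsing and R. J. Carroll. An asymptotic theory for sliced inverse regression. *Annals of Statistics*, 20, 1992.

[11] S. Karlin. *Total Positivity.* Stanford University Press, 1968.

[12] J. Kuntz, F. R. Crucinio, and A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 32, 2022.

[13] T. Lin and Y. Chen. Sample complexity of forecast aggregation. In *Advances in Neural Information Processing Systems*, 2023.

[14] A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. In *Advances in Neural Information Processing Systems*, 2001.

[15] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Information Theory*, 70, 2024.

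[16] N. S. V. Rao. Nadaraya-Watson estimator for sensor fusion problems. In *Proceedings of the IEEE International Conference on Robotics and Automation*, pages 2069–2074, 1997.

[17] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

[18] G. Thakur. Deterministic Bayesian information fusion and the analysis of its performance. arXiv:1311.3755, 2013.

[19] R. A. Vandermeulen, W. M. Tai, and B. Aragam. Breaking the curse of dimensionality in structured density estimation. In *Advances in Neural Information Processing Systems*, 2024.
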